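# Dimension-Free Lipschitz Flows for Arbitrary Sample-Wise Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

How steep must a velocity field be in order to enforce a constraint about which nothing is known except membership? We show that, in the worst case, the answer is the log-odds ratio between the target and the initial satisfaction rates, up to an absolute constant. The upper bound holds for every Borel constraint set and every dimension, and it controls the Frobenius norm of the Jacobian. An additional $2\log(1/\eta)$ gives a feasible model whose density is almost everywhere at least $1-\eta$ times that of the constrained maximum-likelihood solution. Both statements follow from a domination theorem. If $0\le m\le M$ is measurable, with $M>1$ and Gaussian mean $\sigma<1$, then a velocity field with Jacobian bounded by $2\log\frac{M-\sigma}{1-\sigma}$ carries the Gaussian to a law whose relative density is at least $m$. The same proof solves the prescribed Jacobian inequality on the torus with a bi-Lipschitz constant independent of the dimension and of the regularity of the data.

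## 1 Introduction

Huan, Lu and Aeron [1] formulate constrained generation as maximum likelihood subject to $P(\mathcal C)\ge b$, where $\mathcal C$ is a closed set accessed through a membership oracle. They show that the optimum multiplies the data density by one constant on $\mathcal C$ and by another off it. Their guarantees for flow matching (FM) assume that velocity fields with bounded Jacobians approximate such targets, and that the targets have bounded scores [1, Assumption 3.2].

These hypotheses are in tension. The optimum jumps across $\partial\mathcal C$, and an oracle can describe a set with structure at every scale. One can smooth the jump, but the resulting bounds then depend on how finely $\mathcal C$ has to be resolved. This suggests a question:

> *Is there a bound on the Jacobian of the velocity field that suffices for all constraint sets at once? How does it depend on the satisfaction rates, the likelihood loss and the dimension?*

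The Jacobian is the relevant quantity because it governs the stability of sampling and the known FM error bounds [4, 5].

**Related work:** Existing results either (a) give dimension-free Lipschitz transport under regularity of the density ratio [6], or (b) approximate general densities with Lipschitz constants that are not uniform [8]. Exact bi-Lipschitz transport is impossible for some bounded densities [9, 10]. The closest result is that of Fischer and Kneuss [11], who solve the Jacobian *inequality* by bi-Lipschitz maps in the plane. Our main tool is the obstacle decomposition of Ouyang, Spector and Stockdale [13]. Appendix A gives details.

Write $a$ for the initial satisfaction rate and $\Gamma=\frac{b(1-a)}{a(1-b)}$ for the odds ratio. The **main contributions** are as follows.

1. We prove a pointwise domination theorem for bounded measurable densities, with explicit dimension-free constants (Theorem 3.1).
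2. We deduce that a Jacobian bound of $2\log\Gamma$ enforces any constraint. A bound of $2\log(1+(\Gamma-1)/\eta)$ also brings the likelihood within $\log\frac1{1-\eta}$ of optimal (Theorem 3.2).
3. We show that no dimension-free bound below $\frac12\log\Gamma$ is possible, and that our explicit bound has the right leading constant as $a\to0$ (Theorem 3.3).

## 2 Constrained Generation Setup

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, with density $\varphi$. For matrices, $|\cdot|$ is the Frobenius norm. We write the data law as $Q=G_\#\gamma$ for a Borel map $G$. This map may be an exact FM flow, or a trained and discretized sampler whose law is taken as $Q$.

Fix a Borel set $\mathcal C$ with $0<a:=Q(\mathcal C)<b<1$. The problem of [1] is

$$
\operatorname*{minimize}_P\ \mathrm{KL}(Q\|P)\quad\text{s.t.}\quad P(\mathcal C)\ge b. \tag{OPT}
$$

Its solution [1, Lemma 2.2] is given by

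$$
\frac{dP^*}{dQ}=\frac ba\,\mathbf 1_{\mathcal C}+\frac{1-b}{1-a}\,\mathbf 1_{\mathcal C^c}.
$$

The ratio of these two levels is $\Gamma$.

### 2.1 The Jacobian Budget

A *velocity field* is a Borel map $u:\mathbb R^d\times[0,1]\to\mathbb R^d$, Lipschitz in $x$, with $\int_0^1|u(0,t)|\,dt<\infty$ and finite *budget*

$$
\Lambda(u)=\int_0^1\operatorname*{ess\,sup}_x|\nabla u(x,t)|\,dt .
$$

Let $\Lambda_{\rm op}(u)\le\Lambda(u)$ be the same quantity for the operator norm. We prove upper bounds for $\Lambda$ and lower bounds for $\Lambda_{\rm op}$, which is the stronger choice in each case. The time-one flow $\Phi_u$ and its inverse are $e^{\Lambda_{\rm op}(u)}$-Lipschitz. Put $P_u=(\Phi_u)_\#\gamma$, with density $p_u$.

Our models have the form $G_\#P_u$: a flow acts on the noise before $G$ is applied. If $G=\Phi_v$, running $u$ and then $v$ at double speed gives a single velocity field of budget $\Lambda(u)+\Lambda(v)$. So $\Lambda(u)$ is the extra budget spent on the constraint.

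For $0<s<s'<1$ define

$$
\ell(s,s')=\int_s^{s'}\frac{dr}{r(1-\sqrt r)}
=2\log\frac{\sqrt{s'}\,(1-\sqrt s)}{\sqrt s\,(1-\sqrt{s'})}
\le 2\log\frac{s'(1-s)}{s(1-s')}. \tag{1}
$$

The inequality follows from $1-r\le2(1-\sqrt r)$.

## 3 Constraint Guarantees under a Jacobian Budget

**Theorem 3.1.** *Let $d\ge1$ and $M>1$. Let $m:\mathbb R^d\to[0,M]$ be Borel, with $\sigma:=\int m\,d\gamma\in(0,1)$. Put*

$$
T=\ell(\sigma/M,\sigma)\le2\log\frac{M-\sigma}{1-\sigma}.
$$

*There is a velocity field $u$, which is a gradient in $x$, such that almost everywhere*

$$
p_u\ge m\,\varphi,\qquad |\nabla u|\le T,\qquad |\operatorname{div}u-x\cdot u|\le T .
$$

Theorem 3.1 assumes no regularity of $m$, and its conclusion has no exceptional set of positive measure. The mass $1-\sigma$ that $m$ leaves unassigned is all the freedom the flow needs. The proof is in Appendix D.

**Theorem 3.2.** *For every $d$, $G$, $\mathcal C$ as in Section 2 and every $\eta\in(0,1]$, there is a velocity field with*

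$$
\Lambda(u)\le2\log\Big(1+\frac{\Gamma-1}{\eta}\Big)
$$

*such that $P=G_\#P_u$ satisfies $P\ge P^*$ on $\mathcal C$ and $P\ge(1-\eta)P^*$ on $\mathcal C^c$, as measures. In particular,*

$$
P(\mathcal C)\ge b,\qquad \|P-P^*\|_{\rm TV}\le\eta(1-b),\qquad
\mathrm{KL}(Q\|P)-\mathrm{KL}(Q\|P^*)\le(1-a)\log\frac1{1-\eta}.
$$

*For $\eta=1$ one can take $\Lambda(u)\le\ell(a,b)$.*

Theorem 3.2 meets the constraint with no error term. Once the budget $T$ exceeds $2\log\Gamma$, one may take $\eta=(\Gamma-1)/(e^{T/2}-1)$, so the likelihood gap decays exponentially in $T$.

The theorem also applies at any multiplier $\lambda>0$ of [1]. The minimizer $P^{(\lambda)}$ of the Lagrangian solves (OPT) at the rate $P^{(\lambda)}(\mathcal C)$. With $\Gamma$ computed at that rate, restricting to our models raises the dual function by at most $(1-a)\log\frac1{1-\eta}$. In [1] the corresponding bound rests on Assumption 3.2 there.

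For the converse, take $Q=\gamma$ and define the worst-case budget

$$
\Lambda_d^*(a,b)=\sup_{\mathcal C\text{ closed},\ \gamma(\mathcal C)=a}\ \inf\{\Lambda(u):P_u(\mathcal C)\ge b\}.
$$

**Theorem 3.3.** *The following hold, also with $\Lambda_{\rm op}$ in place of $\Lambda$.*

1. *For every $d$, $\ \frac12\log\frac{1-a}{1-b}\le\Lambda_d^*(a,b)\le\ell(a,b)\le2\log\Gamma$.*
2. *$\Lambda_1^*(a,b)\ge\frac12\log\Gamma$.*
3. *For fixed $b$, both $\Lambda_1^*(a,b)$ and $\ell(a,b)$ equal $\log(1/a)+O(1)$ as $a\to0$.*

Thus $\sup_d\Lambda_d^*$ lies between $\frac12\log\Gamma$ and $2\log\Gamma$. When $a\ge\frac12$ we have $\log\Gamma\le2\log\frac{1-a}{1-b}$, so the order $\log\Gamma$ is correct in each fixed dimension. Taking $m=\frac ba\mathbf 1_{\mathcal C}$ shows that the dimension-free bound of Theorem 3.1 is optimal within a factor of 4, for all $M$ and $\sigma$.

Some dependence on $\eta$ in Theorem 3.2 is unavoidable. This is a consequence of the example of Burago and Kleiner [9].

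**Proposition 3.4.** *Let $d=2$ and $Q=\gamma$. For all $0<a<b<1$ and $T<\infty$ there is a closed set $\mathcal C$ with $\gamma(\mathcal C)=a$ and*

$$
\inf\{\|P_u-P^*\|_{\rm TV}:\Lambda_{\rm op}(u)\le T\}>0.
$$

Theorem 3.3 and Proposition 3.4 are proved in Appendix E. The proof of Theorem 3.1 also works for Lebesgue measure on the flat torus.

**Theorem 3.5.** *Let $M>1$ and let $m:\mathbb T^d\to[0,M]$ be Borel, with $\sigma=\int m\,dx\in(0,1)$. There is a homeomorphism $f$ of $\mathbb T^d$ with $\det\nabla f\ge m$ almost everywhere, such that $f$ and $f^{-1}$ are $\big(\frac{M-\sigma}{1-\sigma}\big)^2$-Lipschitz.*

## 4 Construction of the Velocity Field

### 4.1 Inflating an Arbitrary Set

Let $\mathcal N=-\Delta+x\cdot\nabla$ be the Ornstein–Uhlenbeck operator. The field $-\nabla\phi$ expands Gaussian measure at the local rate $\mathcal N\phi$. To inflate a set $E$, one would like to solve $\mathcal N\phi=\mathbf 1_E-\gamma(E)$. For $d\ge2$, however, the Hessian of this solution can be unbounded, even when $E$ is a cube. The remedy is to enlarge the indicator.

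**Proposition 4.1.** *Let $0<\tau<1$ and let $E$ be Borel with $\gamma(E)\le\tau^2$. There are functions $\chi$ and $\phi$ such that, almost everywhere,*

$$
\mathbf 1_E\le\chi\le1,\qquad\int\chi\,d\gamma=\tau,\qquad \mathcal N\phi=\chi-\tau,\qquad|\nabla^2\phi|\le1 .
$$

So a field with unit Jacobian expands almost every point of $E$ at the rate $1-\tau$. The proof, in Appendix C, is by duality. Each dual certificate splits into a part that is small in $L^2$ and a part that acts as a mean-zero function supported on a small set. Adding that set to $E$ cancels the second part exactly.

### 4.2 Raising the Density Floor

We build the inverse flow $f$, for which the model is $P(A)=\gamma(f(A))$. Let $\rho=m/\sigma$ and $J=dP/d\gamma$. The idealized procedure keeps $J\ge s\rho$ while increasing $s$:

1. Start from $f=\mathrm{id}$ and $s=\sigma/M$.
2. Form the contact set $E_0=\{J\le s\rho\}$.
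3. Apply Proposition 4.1 to $f(E_0)$ with $\tau=\sqrt s$.
4. For an instant, move $f$ along $-\nabla\phi$ and increase $s$ at the rate $\dot s=s(1-\sqrt s)$. Return to step 2.

Step 3 is allowed because $\gamma(f(E_0))=P(E_0)\le s\int\rho\,d\gamma=s$. On $E_0$, the density $J$ and the floor $s\rho$ then grow at the same relative rate. The floor reaches $m$ at time $\ell(\sigma/M,\sigma)$. Appendix D makes this rigorous.

## 5 Examples

The table evaluates $\ell(a,b)$, rounded up, for three tasks of [1]. Here $G$ is the vanilla FM sampler with Gaussian input, and $a$ is its reported satisfaction rate. By Theorem 3.2, a flow on the noise with the listed budget reaches the target rate. No model was trained for this table.

| Task | $d$ | $a$ | $b$ | Sufficient budget |
|---|---|---|---|---|
| Two squares | 2 | 96.37% | 99.5% | 4.1 |
| Kuramoto–Sivashinsky, Case 1 | 4096 | 14.19% | 98% | 10.2 |
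| Fingerprint connectivity | 9216 | 72.74% | 99% | 7.1 |

## 6 Conclusion

The worst-case Jacobian budget of a sample-wise constraint is, up to a factor of 4, the logarithm of the jump in the optimal density ratio. It stays bounded however rough the constraint set is and however large the dimension. Near-optimal likelihood adds a logarithmic term. The results establish existence only; Appendix F discusses smooth fields and the remaining gaps.

## A Related Work

### A.1 Constrained Generation and Lipschitz Flows

The methods of [1–3] train flows using binary feasibility feedback. Changing the noise law of a fixed generator is an established device; see, for example, [19].

For bi-Lipschitz flows, [7] gives lower bounds on the total variation error, and [8] proves $L^1$ universality with non-uniform Lipschitz constants. The dimension-free transport maps of [6] require a Lipschitz log-density ratio, which $P^*$ does not have.

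### A.2 Prescribed Jacobians

Constructing a map by integrating solutions of a divergence equation is the method of Moser and Dacorogna–Moser [18]. For bounded measurable data, the equation $\det\nabla f=m$ need not have a bi-Lipschitz solution [9, 10].

Fischer and Kneuss [11, Theorem 3] solve $\det\nabla f\ge m$ on planar domains, fixing the boundary pointwise, when $m$ is bounded with mean below one. Their proof uses a planar covering theorem and mollifies $m$ at a scale that depends on $m$. Theorem 3.5 treats the periodic problem in every dimension, with a constant depending only on $M$ and $\sigma$.

Gáspár [12] recently showed that every set of positive measure in $\mathbb R^d$ has a Lipschitz map onto a cube. That statement concerns maps that need not be injective. We know of no earlier two-sided bound for the Jacobian inequality that is independent of both dimension and regularity.

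### A.3 Sources of the Method

Lemma C.1 is a matrix-valued Gaussian form of the decomposition in [13]. Gaussian decompositions of this kind appear in [14, 15], and we claim no novelty for the lemma.

Passing by duality from weak-type estimates to functions with bounded singular integrals is classical [16, 17]. Those arguments shrink a function and give up part of its support. Proposition 4.1 enlarges the function and keeps all of $E$. This is what permits the pointwise iteration of Section 4.2.

## B Notation and Standard Facts

Norms $\|\cdot\|_p$ and the pairing $\langle\cdot,\cdot\rangle$ refer to $\gamma$. Operators act entrywise on matrices. Put $\partial_i^*=x_i-\partial_i$ and

$$
\delta w=\sum_i\partial_i^*w_i=x\cdot w-\operatorname{div}w,\qquad \delta^2W=\sum_{i,j}\partial_i^*\partial_j^*W_{ij}.
$$

Then $\mathcal N=\delta\nabla$. We use the following standard facts.

**(F1)** The operator $\mathcal N$ has eigenvalue $k$ on Hermite polynomials of degree $k$. Polynomials are dense in its domain $D(\mathcal N)\subset W^{2,2}_{\rm loc}$ for the graph norm. On polynomials, $\nabla^2\mathcal N=(\mathcal N+2)\nabla^2$. The Bochner identity gives $\|\nabla^2\phi\|_2\le\|\mathcal N\phi\|_2$. Hence $R=\nabla^2\mathcal N^{-1}$ is an $L^2$ contraction on mean-zero functions.

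**(F2)** The operator $\partial_i^*$ maps Hermite degree $k$ to degree $k+1$ with norm at most $\sqrt{k+1}$. Hence $\delta^2:D(\mathcal N)\to L^2$ is continuous, and $\int\delta^2W\,d\gamma=0$.

**(F3)** If $W\in W^{2,2}_{\rm loc}$, its first and second derivatives vanish almost everywhere on $\{W=0\}$.

**(F4)** The semigroup $e^{-r\mathcal N}$ is Markov, smoothing, and strongly continuous on $L^1(\gamma)$. It commutes with $\mathcal N$, and $\nabla^2e^{-r\mathcal N}=e^{-2r}e^{-r\mathcal N}\nabla^2$.

## C Proof of Proposition 4.1

**Lemma C.1.** *Let $A\in L^2(\gamma;\mathbb R^{d\times d})$ and $\lambda>0$. There is a decomposition $A=B+(\mathcal N+2)W$, with $W\in D(\mathcal N)$, such that $Z=\{W\ne0\}$ and $B$ satisfy*

$$
\gamma(Z)\le\|A\|_1/\lambda,\qquad\|B\|_2^2\le\lambda\|A\|_1 .
$$

*Proof.* Let $W$ minimize the convex, continuous and coercive functional

$$
\tfrac12\|\nabla W\|_2^2+\|W\|_2^2-\langle A,W\rangle+\lambda\|W\|_1
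$$

on $H^1(\gamma;\mathbb R^{d\times d})$. Define

$$
\beta(V)=\langle A,V\rangle-\langle\nabla W,\nabla V\rangle-2\langle W,V\rangle .
$$

The variations $W+tV$ give $|\beta(V)|\le\lambda\|V\|_1$, and the variations $(1+t)W$ give $\beta(W)=\lambda\|W\|_1$. Since $H^1$ is dense in $L^1$, we have $\beta=\langle B,\cdot\rangle$ with $|B|\le\lambda$, and $B=\lambda W/|W|$ on $Z$.

Testing against Hermite polynomials shows that $W\in D(\mathcal N)$ and $(\mathcal N+2)W=A-B$. By (F3), $B=A$ almost everywhere off $Z$.

Now take $V_\epsilon=W/\sqrt{|W|^2+\epsilon^2}$. This is the gradient of a convex function, evaluated at $W$, so $\langle\nabla W,\nabla V_\epsilon\rangle\ge0$. Also $\langle W,V_\epsilon\rangle\ge0$. Hence $\langle B,V_\epsilon\rangle\le\langle A,V_\epsilon\rangle$. Letting $\epsilon\to0$ gives

$$
\lambda\gamma(Z)=\int_Z|B|\,d\gamma\le\int_Z|A|\,d\gamma .
$$

Therefore $\|B\|_1\le\|A\|_1$ and $\|B\|_2^2\le\lambda\|B\|_1\le\lambda\|A\|_1$. ∎

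**Lemma C.2.** *If $W\in D(\mathcal N)$ is matrix-valued and $S$ is a Borel set containing $\{W\neq0\}$, then*

$$
\big\langle(\mathcal N+2)W,\ R(\mathbf 1_S-\gamma(S))\big\rangle=0 .
$$

*Proof.* For polynomial $W$ and mean-zero polynomial $h$, (F1) gives

$$
\langle(\mathcal N+2)W,Rh\rangle=\langle W,\nabla^2h\rangle=\langle\delta^2W,h\rangle .
$$

By (F1) and (F2), equality of the outer terms extends to $W\in D(\mathcal N)$ and mean-zero $h\in L^2$.

The function $\delta^2W$ has mean zero. It is a differential expression of order two in $W$, so by (F3) it vanishes almost everywhere off $S$. It is therefore orthogonal both to constants and to $\mathbf 1_S$. ∎

*Proof of Proposition 4.1.* In $L^2(\gamma;\mathbb R^{d\times d})$ consider

$$
\mathcal K=\Big\{R(\chi-\tau):\mathbf 1_E\le\chi\le1,\ \int\chi\,d\gamma=\tau\Big\},\qquad
\mathcal B=\{H:|H|\le1\text{ a.e.}\}.
$$

The set $\mathcal K$ is nonempty, convex and weakly compact, and $\mathcal B$ is closed and convex. We must show that they meet.

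Suppose they do not. Strict separation gives $A\in L^2$ with

$$
\min_{H\in\mathcal K}\langle A,H\rangle>\sup_{H\in\mathcal B}\langle A,H\rangle=\|A\|_1 .
$$

Then $A\ne0$, and we normalize so that $\|A\|_1=1$. Apply Lemma C.1 with $\lambda=1/(\tau(1-\tau))$. It gives

$$
\gamma(E\cup Z)\le\tau^2+\tau(1-\tau)=\tau .
$$

Choose a Borel set $S\supset E\cup Z$ with $\gamma(S)=\tau$. Then $H=R(\mathbf 1_S-\tau)$ lies in $\mathcal K$. By Lemma C.2 and (F1),

$$
\langle A,H\rangle=\langle B,H\rangle\le\|B\|_2\,\|\mathbf 1_S-\tau\|_2\le\sqrt\lambda\,\sqrt{\tau(1-\tau)}=1,
$$

which is a contradiction. So some admissible $\chi$ has $R(\chi-\tau)\in\mathcal B$, and we take $\phi=\mathcal N^{-1}(\chi-\tau)$. ∎

## D Proofs of the Upper Bounds

### D.1 Compactness of the Flows

Let $\mathcal U$ be the set of Lipschitz gradient fields $w$ with $|\nabla w|\le1$ and $|\delta w|\le1$ almost everywhere. Integration by parts gives $\int w\,d\gamma=\int x\,\delta w\,d\gamma$, a vector of norm at most one. Hence $|w(0)|\le1+\sqrt d$. By Arzelà–Ascoli, the convex set $\mathcal U$ is compact for locally uniform convergence.

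A *control* is a measurable map $t\mapsto w_t\in\mathcal U$ on $[0,T]$. Let $f_t$ be its flow and put $P_t=(f_t^{-1})_\#\gamma$. Since $f_t$ is bi-Lipschitz, $P_t\ll\gamma$.

**Lemma D.1.** *Given controls $w^n$ and times $t_n\to t$ in $[0,T]$, there are a control $w$ and a subsequence along which $P^n_{t_n}\to P_t$ weakly.*

*Proof.* This is the usual compactness argument for convex control sets. The primitives $\int_0^rw^n_{r'}(x)\,dr'$ are equi-Lipschitz in $(r,x)$ on bounded sets, so a subsequence converges locally uniformly.

The difference quotients in $r$ of the limit lie in $\mathcal U$. For almost every $r$ they converge at all points of a countable dense set. By compactness they then converge locally uniformly to some $w_r\in\mathcal U$. Thus $\int_Iw_r^n(x)\,dr\to\int_Iw_r(x)\,dr$ for every interval $I$ and every $x$.

Fix $x$, and consider the trajectories $X^n$ of $w^n$ with $X^n_{t_n}=x$. They are bounded and equi-Lipschitz. Let $X$ be any uniform limit point. Approximating $X$ by step functions and using the common spatial Lipschitz bound gives

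$$
\int_Iw^n_r(X^n_r)\,dr\to\int_Iw_r(X_r)\,dr .
$$

So $X$ is the unique trajectory of $w$ with $X_t=x$. Hence $(f^n_{t_n})^{-1}(x)\to f_t^{-1}(x)$ for every $x$, and weak convergence follows. ∎

### D.2 Proof of Theorem 3.1

Let $\rho=m/\sigma$. Let $s(t)$ solve $\dot s=s(1-\sqrt s)$ with $s(0)=\sigma/M$, so that $s(T)=\sigma$. For a probability measure $P=J\gamma$, define the deficit

$$
D(t,P)=\int\big(s(t)\rho-J\big)_+\,d\gamma
=\sup_{\zeta\in C(\mathbb R^d;[0,1])}\Big(s(t)\int\zeta\rho\,d\gamma-\int\zeta\,dP\Big).
$$

The second formula shows that $D$ is jointly lower semicontinuous in $t$ and in the weak topology of $P$. Also $D(0,\gamma)=0$, because $s(0)\rho=m/M\le1$.

Fix $\epsilon>0$. Let $\mathcal T$ be the set of $t\in[0,T]$ for which some control satisfies

$$
D(t,P_t)\le\epsilon(e^t-1).
$$

This set contains $0$, and it is closed by Lemma D.1. Let $t=\max\mathcal T$, and suppose $t<T$. Take a control witnessing $t\in\mathcal T$, and write $f=f_t$, $P_t=J\gamma$ and $\tau=\sqrt{s(t)}$.

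*Choice of the next field.* Put $E_0=\{J\le s(t)\rho\}$ and $E=f(E_0)$. Then

$$
\gamma(E)=P_t(E_0)\le s(t)\int\rho\,d\gamma=\tau^2 .
$$

Let $\chi,\phi$ be given by Proposition 4.1. Choose $r>0$ so small that $\tilde\chi=e^{-r\mathcal N}\chi$ satisfies $\|\tilde\chi-\chi\|_1\le\epsilon/2$. By (F4), the field $w=-\nabla e^{-r\mathcal N}\phi$ is smooth and satisfies

$$
|\nabla w|\le1,\qquad-\delta w=\tilde\chi-\tau\in[-1,1].
$$

Thus $w\in\mathcal U$. Replace the control after time $t$ by $w$, and let $\Psi_h$ be the flow of $w$. By Liouville's formula, $P_{t+h}$ has density

$$
J_h=J\,\exp\int_0^h(\tilde\chi-\tau)\circ\Psi_{h'}\circ f\;dh' .
$$

*Change of the deficit.* Put $g_h=s(t+h)\rho-J_h$. Its pointwise right derivative at $h=0$ is

$$
g_0'=(1-\tau)s(t)\rho-J(\tilde\chi\circ f-\tau)=(1-\tau)g_0+J\,(1-\tilde\chi\circ f).
$$

This is nonnegative on $E_0=\{g_0\ge0\}$. Hence $(g_h)_+$ has right derivative $g_0'\mathbf 1_{E_0}$ at $0$. For $h\le1$ the difference quotients are dominated by $\rho+eJ\in L^1(\gamma)$.

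Using $f_\#P_t=\gamma$ and $\chi=1$ on $E$, we obtain

$$
\frac{d}{dh}\Big|_{0+}D(t+h,P_{t+h})
=(1-\tau)D(t,P_t)+\int_E(1-\tilde\chi)\,d\gamma
\le\epsilon(e^t-1)+\frac\epsilon2<\epsilon e^t .
$$

So $t+h\in\mathcal T$ for all small $h>0$, contradicting the choice of $t$. Therefore $T\in\mathcal T$.

*Conclusion.* Let $\epsilon\to0$ and apply Lemma D.1 once more. This gives a control with $D(T,P_T)=0$, that is, $P_T\ge m\gamma$. The field

$$
u(x,t)=-T\,w_{T(1-t)}(x)
$$

has $\Phi_u=f_T^{-1}$. It is a gradient in $x$, with $|\nabla u|\le T$ and $|\delta u|\le T$. The stated bound on $T$ is (1). ∎

### D.3 Proof of Theorem 3.2

Put

$$
k=\frac ba\,\mathbf 1_{\mathcal C}+(1-\eta)\frac{1-b}{1-a}\,\mathbf 1_{\mathcal C^c}.
$$

Apply Theorem 3.1 with $m=k\circ G$, $M=b/a$ and $\sigma=1-\eta(1-b)$. Then

$$
\frac{M-\sigma}{1-\sigma}=1+\frac{b-a}{a(1-b)\eta}=1+\frac{\Gamma-1}{\eta}.
$$

For $\eta=1$ we have $\sigma=b$ and $\sigma/M=a$, so $T=\ell(a,b)$.

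Pushing $P_u\ge m\gamma$ forward by $G$ gives $P\ge kQ$. This is the claimed domination, and it implies $P(\mathcal C)\ge b$. Both $P$ and $P^*$ dominate $kQ$, which has mass $\sigma$, so $\|P-P^*\|_{\rm TV}\le1-\sigma$. Finally,

$$
\mathrm{KL}(Q\|P)\le-\int\log k\,dQ=\mathrm{KL}(Q\|P^*)+(1-a)\log\frac1{1-\eta}.\qquad∎
$$

### D.4 Proof of Theorem 3.5

Repeat Appendices C, D.1 and D.2 with Lebesgue measure on $\mathbb T^d$. Take $\partial_i^*=-\partial_i$ and $\mathcal N=-\Delta$, and use Fourier modes in place of Hermite polynomials.

Now $\mathcal N$ commutes with $\nabla^2$. We therefore replace $\mathcal N+2$ by $\mathcal N$, and drop the term $\|W\|_2^2$ in Lemma C.1. That lemma is used only with $\|A\|_1=1$ and $\lambda\ge4$. Writing $\bar W$ for the mean of $W$, the Poincaré inequality bounds the functional below by

$$
\tfrac12\|\nabla W\|_2^2-c\|A\|_2\|\nabla W\|_2+(\lambda-1)|\bar W| ,
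$$

so it remains coercive. The set $\mathcal U$ is compact because periodic gradients have mean zero.

The remaining steps are unchanged. They give $f=f_T$ with $\det\nabla f=dP_T/dx\ge m$. Both $f$ and $f^{-1}$ are $e^T$-Lipschitz, and $e^T\le\big(\frac{M-\sigma}{1-\sigma}\big)^2$. ∎

## E Proofs of the Lower Bounds

### E.1 Proof of Theorem 3.3

The upper bounds follow from Theorem 3.2 and (1). For the lower bounds, fix $K\ge1$ and consider fields with $\Lambda_{\rm op}(u)\le\log K$. Their flows are $K$-bi-Lipschitz. Let

$$
S_n=\tfrac1n\big(\mathbb Z+[0,a_n]\big),\qquad\mathcal C_n=\{x:x_1\in S_n\},
$$

with $a_n$ chosen so that $\gamma(\mathcal C_n)=a$. Then $a_n\to a$.

*Part 1.* Suppose that, for infinitely many $n$, a $K$-bi-Lipschitz map $\Phi_n$ satisfies $\gamma(\Phi_n\notin\mathcal C_n)\le1-b$. Translating by elements of $\frac1n\mathbb Z^d$, we may assume that $\Phi_n(0)$ is bounded. A subsequence then converges locally uniformly to a $K$-bi-Lipschitz map $\Phi$.

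Let $h_n$ and $h$ be the first coordinates of $\Phi_n$ and $\Phi$. Put $\theta_n(y)=\int_0^y\mathbf 1_{S_n^c}$. Then $\theta_n\circ h_n\to(1-a)h$ locally uniformly, and these functions are $K$-Lipschitz.

On $\{\Phi_n\in\mathcal C_n\}$ the function $\theta_n\circ h_n$ takes countably many values, so its gradient vanishes almost everywhere on that set. By weak lower semicontinuity,

$$
(1-a)\int|\nabla h|\,d\gamma\le\liminf_n\int|\nabla(\theta_n\circ h_n)|\,d\gamma\le K(1-b).
$$

All singular values of $\nabla\Phi$ are at least $1/K$, so $|\nabla h|\ge1/K$ almost everywhere. Hence $K^2\ge\frac{1-a}{1-b}$.

*Part 2.* Let $d=1$ and $f=\Phi_u^{-1}$. The images under $f$ of the periods of $S_n$ tile $\mathbb R$ by intervals of length at most $K/n$. In each such interval, $f(S_n)$ occupies at most the fraction

$$
\beta_n=\frac{K^2a_n}{K^2a_n+1-a_n}
$$

of the length. Since $\varphi$ has total variation less than one, an upper Riemann sum gives

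$$
P_u(\mathcal C_n)=\gamma(f(S_n))\le\beta_n(1+K/n).
$$

If $K^2<\Gamma$, the right side is below $b$ for large $n$, uniformly in $u$.

*Part 3.* Let $\mathcal C=[-y,y]$ with $\gamma(\mathcal C)=a$. Then

$$
P_u(\mathcal C)\le2yK\varphi(0)=Ka(1+o(1))\qquad(a\to0).
$$

Thus $\Lambda_1^*\ge\log(b/a)-o(1)$. In the other direction, (1) gives $\ell(a,b)\le\log(b/a)-2\log(1-\sqrt b)$. ∎

### E.2 Proof of Proposition 3.4

We use the following theorem of [9]. For every $c>0$ there is a continuous $\rho_0:[0,1]^2\to[1,1+c]$ that is not almost everywhere equal to the Jacobian of any bi-Lipschitz map $[0,1]^2\to\mathbb R^2$. This property survives rescaling the square and multiplying $\rho_0$ by a constant.

Put $r_-=\frac{1-b}{1-a}<1$ and $r_+=\frac ba>1$. Place $\rho_0$ on a square $I$ centered at the origin. Define $r=\varphi(0)\rho_0/\varphi$ on $I$, and extend $r$ by a constant so that $\int r\,d\gamma=1$. If $c$ and $I$ are small, then $r_-\le r\le r_+$. The function $\theta=(r-r_-)/(r_+-r_-)$ takes values in $[0,1]$ and has mean $a$.

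In each square $I'$ of the grid of mesh $1/n$, take a closed concentric square of Gaussian mass $\int_{I'}\theta\,d\gamma$. The union $\mathcal C_n$ of these squares is closed and has mass $a$. The corresponding optima $P_n^*$ converge weakly to $r\gamma$.

If the proposition fails, there are $e^T$-bi-Lipschitz maps $\Phi_n$ with $\|(\Phi_n)_\#\gamma-P_n^*\|_{\rm TV}\to0$. Tightness bounds $\Phi_n(0)$. A subsequence therefore converges locally uniformly to a bi-Lipschitz homeomorphism $\Phi$ with $\Phi_\#\gamma=r\gamma$.

Let $F$ apply the normal distribution function to each coordinate. Then $F\circ\Phi^{-1}$ is bi-Lipschitz on $I$, with Jacobian $r\varphi=\varphi(0)\rho_0$. This contradicts the choice of $\rho_0$. ∎

## F Discussion

### F.1 Smooth Velocity Fields

The fields above are Lipschitz in $x$. They can be made smooth in $x$, with the same budget, at an arbitrarily small cost in the three numerical guarantees of Theorem 3.2.

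To see this, write the control as $w_t=\nabla\psi_t$ and put $w^r_t=\nabla e^{-r\mathcal N}\psi_t\in\mathcal U$. As $r\to0$, the flows $f^r_t$ and their inverses converge locally uniformly to $f_t$ and $f_t^{-1}$. Liouville's formula gives the terminal densities

$$
\log J^r=-\int_0^T\big(e^{-r\mathcal N}\delta w_t\big)\circ f^r_t\,dt,
$$

and it also gives $(f_t^r)_\#\gamma\le e^T\gamma$.

Approximating $\delta w$ in $L^1(dt\otimes\gamma)$ by bounded continuous functions shows that $\log J^r$ is Cauchy in $L^1(\gamma)$. Since $|\log J^r|\le T$, the densities $J^r$ converge in $L^1$, and weak convergence identifies the limit as $dP_T/d\gamma$. The two-sided bound on $J^r$ and the $L^1$ convergence both survive pushing forward by $G$. Hence the satisfaction rate, the total variation distance and the KL divergence all converge.

### F.2 Limitations

1. The construction uses separation and compactness. It bounds neither the number of oracle queries nor the size of a network representing the field. It does not show that the training procedure of [1] finds such a field.
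2. For fixed $a$ and $b$, we do not determine the optimal dependence on $\eta$. Proposition 3.4 shows that the worst-case budget diverges as $\eta\to0$, while Theorem 3.2 bounds it by $2\log(1/\eta)+O(1)$.
3. The term $\log(b/a)$ is shown to be necessary only through one-dimensional examples. This settles the dimension-free question, but smaller budgets may suffice for small $a$ in a given high dimension.
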